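\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corr}{\textbf{Corollary}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\rms}[1]{\langle #1\rangle}

\title{\LARGE \bf
The Optimal Cost of Double-Integrator Platoons with Few Communication Links: A Cube-Root Law and a Logarithmic Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the optimal linear quadratic cost of a long platoon depends on its communication links. The $M$ followers are discrete-time double integrators with white disturbances, each measures its predecessor exactly by radar, and the speed of the leader is a random walk. With few links the information pattern is not partially nested. We optimize over all causal controllers, nonlinear ones included. For constant spacing and any network of delayed links, an explicit shortest-path formula gives the optimal cost up to a factor $1+\eta$ and an additive term $O_\eta(M)$. The best network with $K$ links has cost of order $M+M^2/(K+1)^3$. Hence order $M^{1/3}$ links are necessary and sufficient to come within a constant factor of centralized control, and they may be placed at vehicles $8,27,64,\dots$. For $1\ll K\ll M^{1/3}$ the optimum is $(27/4+o(1))M^2/K^3$, with an explicit placement. For a time gap of $\tau\in(0,1)$ sampling periods the order is $M+(1-\tau)^{2K}M^2$, so the required number of links is logarithmic. With constant spacing and noisy position sensors, order $M^{1/3+\eta}$ links suffice for internally stabilizing time-invariant controllers whose order does not depend on $M$.
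\end{abstract}

\section{INTRODUCTION}
A vehicle in a platoon observes its predecessor by radar. Any further measurement must reach it over a wireless link, which takes equipment and bandwidth. A designer therefore wants to know how many links are needed, where they should go, and how much of the performance of centralized control they recover.

Khorsand, Alam and Gattami \cite{source} derived optimal controllers for chains of two and three vehicles. For three vehicles they added a link from the first to the third, which makes the information pattern partially nested in the sense of \cite{hochu}. From simulations they concluded that a few links give a substantial improvement and nearly centralized performance. Their radar-only benchmark was a suboptimal controller, so the value of the links themselves was left open.

Partially nested state-feedback problems have since been solved for general graphs and with delays \cite{shah,feyz,lamperski}. In a platoon, however, partial nestedness requires a link into every follower except the first. With fewer links a vehicle can use its motion to signal to its follower. As in Witsenhausen's example \cite{wits}, linear controllers are then no longer guaranteed to be optimal.

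Work on string stability addresses sparse communication for restricted classes of controllers. Identical linear predecessor-following controllers amplify disturbances under constant spacing, and the standard remedy is to send the leader's state to all vehicles \cite{seiler}. The obstruction extends to classes of heterogeneous linear controllers with limited communication range \cite{middleton}. For prescribed control laws, error growth has been related to the number of neighbors \cite{yadlapalli,wu} and to the number of informed vehicles \cite{zheng,pirani}. In \cite{pirani} a fixed fraction of the platoon must be informed to meet a given $H_\infty$ bound. Nearest-neighbor gains are optimized in \cite{lin}, and \cite{pates} shows that heterogeneous continuous-time controllers can keep the position gain along the string close to one. Farnam and Sarlette \cite{farnam} use the finite speed of information in discrete time to rule out string stability for identical nonlinear controllers with relative measurements and local communication. Our lower bounds start from the same observation. We know of no earlier result that determines the optimal cost of a long platoon jointly over all controllers and all networks with a given number of links.

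The main contribution of this paper is such a result, for discrete-time double integrators with exact measurements behind a leader whose speed changes are permanent. For constant spacing we find the optimal cost of every network, up to a factor $1+\eta$ and a term linear in the number $M$ of followers. We then optimize the network. To come within a constant factor of the centralized cost, order $M^{1/3}$ links are necessary and sufficient for constant spacing, and order $\log M$ for a positive time gap shorter than one sampling period. The exponent $1/3$ persists with noisy position sensors and time-invariant controllers of fixed order.

The key step is that a chain of vehicles can relay the leader's motion through its own accelerations, at nearly one vehicle per step and at bounded cost per vehicle. A vehicle learns its own past disturbances, so it transmits over a Gaussian channel with feedback. Correcting past channel noise through feedback is an idea of \cite{sk}, developed for cascades of channels in \cite{domanovitz}. We combine it with noise shaping, as in sigma-delta modulation, and with the control task.

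Section~\ref{sec:model} states the problem. Section~\ref{sec:any} treats an arbitrary network. Sections~\ref{sec:const} and~\ref{sec:gap} optimize the network for constant spacing and for a time gap. Section~\ref{sec:noise} treats noisy sensors.

\textbf{Notation}.
Signals vanish for $t<0$, and $x(0:t)$ is the history of $x$. We write $z$ for the unit \emph{delay} and $\Delta=1-z$. For a stable filter $F=\sum_{k\ge0}F^{(k)}z^k$, $\|F\|^2=\sum_k (F^{(k)})^2$, and $|F|$ is its modulus on the unit circle. We put $\rms{x}=\sup_t(\E x(t)^2)^{1/2}$. A signal has \emph{level} $b$ if
$$\textstyle\E\big(\sum_t c(t)x(t)\big)^2\le b^2\sum_tc(t)^2$$
for all finitely supported $c$. In that case $\rms{Fx}\le b\|F\|$, and $Fx$ has level $b\sup|F|$. If the $\xi_k$ are independent white sequences with variances at most one, then $\sum_kF_k\xi_k$ has level $\sup(\sum_k|F_k|^2)^{1/2}$. Constants $c,C>0$ may change from line to line and never depend on $M$, the network or the vehicle index. We write $f\asymp g$ if $cg\le f\le Cg$.

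\section{SYSTEM MODEL AND PROBLEM STATEMENT}\label{sec:model}

\subsection{System Model}
Vehicle $0$ is the leader and vehicles $1,\dots,M$ follow it. Their deviations from a nominal cruise satisfy
\begin{equation}\label{model}
\begin{aligned}
p_i(t+1)&=p_i(t)+v_i(t),\\
v_i(t+1)&=v_i(t)+u_i(t)+w_i(t),
\end{aligned}
\end{equation}
with zero initial state and $u_0=0$. The $w_i(t)$ are independent standard Gaussian variables. The gap is $d_i=p_{i-1}-p_i$. The unit of time is the sampling period, which is also the time a vehicle needs to react. Note that $\Delta^2p_0=z^2w_0$, that is,
\begin{equation}\label{ramp}
p_0(t)=\sum_{s\ge1}s\,w_0(t-1-s).
\end{equation}

This is the chain of \cite{source} with the net acceleration as input, so that mass and air drag are compensated locally. The disturbance $w_0$ represents speed changes forced on the leader by traffic, like the speed steps simulated in \cite{source}. It matters for our results that these changes are permanent.

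\subsection{Performance Criteria}
For a time gap $\tau\in[0,1)$, the spacing error is $e_i=d_i-\tau v_i$. The case $\tau=0$ is constant spacing. Let
$$c_i=e_i^2+(v_{i-1}-v_i)^2+u_i^2,$$
and
$$J=\limsup_{N\to\infty}\frac1N\,\E\sum_{t=0}^{N-1}\sum_{i=1}^Mc_i(t).$$
The cost $J_i$ of vehicle $i$ is defined in the same way from $c_i$ alone, so $J\le\sum_iJ_i$. These are the three dominant terms of the criterion in \cite{source}. There is no penalty on absolute speed, since the platoon must adopt the leader's speed.

\subsection{Problem Formulation}
Follower $i$ measures $o_i=(d_i,v_{i-1},v_i)$, and the leader measures $o_0=v_0$. A \emph{link} $j\to i$ with integer delay $\delta\ge0$ passes everything that vehicle $j$ knows to vehicle $i$. Thus the information sets are the smallest ones with
$$\mathbb I_i^t\supseteq\{o_i(0:t)\},\qquad \mathbb I_i^t\supseteq\mathbb I_j^{t-\delta}\ \text{ for each link}.$$
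Links may have any range and either direction. A \emph{network} is a finite set of links. A \emph{controller} chooses each $u_i(t)$ as a measurable function of $\mathbb I_i^t$ and, optionally, of randomness independent of the disturbances.

Let $J^*$ be the infimum of $J$ over all controllers for a given network. Let $J_K^*$ be the infimum of $J^*$ over all networks with at most $K$ links. Our problem is to determine both.

The variable $v_{i-1}(t)-v_i(t)$ is the sum of $-w_i(t-1)$ and a term independent of it. Hence the speed terms alone contribute at least $M$, and
\begin{equation}\label{floor}
J\ge M
\end{equation}
even for centralized control. The theorems below show that the centralized cost is of order $M$. So $J^*=O(M)$ means performance within a constant factor of centralized control.

\section{ARBITRARY NETWORKS}\label{sec:any}
Form a directed graph on $\{0,\dots,M\}$. It has an edge $0\to1$ of length $0$, a \emph{radar edge} $i-1\to i$ of length $1$ for each $i\ge2$, and an edge of length $\delta$ for each link with delay $\delta$. The \emph{depth} $h_i$ is one plus the distance from $0$ to $i$. For integers $1\le s\le h_{\max}=\max_ih_i$, let
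$$n(s)=\min\{i\ge1:\ h_i\ge s\}$$
be the first follower of depth at least $s$.

\subsection{Main Result}
\begin{theorem}\label{thm:any}
Let $\tau=0$. For every $\eta>0$ there is a constant $C_\eta$ such that, for every $M$ and every network,
$$M+V\le J^*\le(1+\eta)V+C_\eta M,\qquad V=\sum_{s=1}^{h_{\max}}\frac{s^2}{n(s)}.$$
The upper bound is achieved by a linear controller with period two. In particular, $J^*/V\to1$ whenever $V/M\to\infty$.
\end{theorem}

The proof uses two lemmas and a corollary. The lemmas hold for every $\tau\in[0,1)$.

\begin{lemma}\label{lem:cone}
For every controller and $i\ge1$, $p_i(t)$ is independent of $w_0(t-1-s)$ whenever $s\le h_i$.
\end{lemma}
\begin{proof}
We show by induction on $t$ that $\mathbb I_i^t$ depends on $w_0$ only through $w_0(0:t-h_i)$. Suppose this holds before time $t$. By \eqref{model}, the states of follower $j$ up to time $t$ involve only $w_0(0:t-1-h_j)$. Since $h_0=h_1=1$ and $h_j\le h_{j-1}+1$, the history $o_j(0:t)$ involves only $w_0(0:t-h_j)$. The set $\mathbb I_i^t$ is a union of histories $o_j(0:t-\delta)$ with $h_i\le h_j+\delta$, which completes the induction. Finally, $p_i(t)$ depends on $u_i$ only through $u_i(0:t-2)$, so it involves only $w_0(0:t-2-h_i)$.
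\end{proof}

The second lemma describes responses to the leader that can be realized. Choose $\epsilon_0,\dots,\epsilon_M\in(0,\frac12]$ and set
$$H_j=1-\epsilon_j+\epsilon_jz^2,\qquad \Phi_j=zH_j .$$
Fix a shortest-path tree rooted at $0$ that contains the edge $0\to1$. Put $\Pi_0=1$, and $\Pi_i=\Phi_j^{\delta}\Pi_j$ for each tree edge $j\to i$ of length $\delta$. Let $\bar\epsilon_i$ be the minimum of $\epsilon_i$ and of the $\epsilon_j$ whose factors occur in $\Pi_i$.

\begin{lemma}\label{lem:relay}
Let $\Gamma_0=1$, let $\Gamma_1,\dots,\Gamma_M$ be polynomials, and put $F_i=\Gamma_i\Pi_i$. Assume that each
$$Y_i=\frac{F_{i-1}-(1+\tau\Delta)F_i}{\Delta^2}$$
is a polynomial. Then there is a linear controller with period two such that, for all $\eta>0$ and $i\ge1$,
$$J_i\le(1+\eta)\|Y_i\|^2+C_\eta(\gamma_{i-1}^2+\gamma_i^2),$$
where $\gamma_0=1$ and $\gamma_i=(1+\|\Gamma_i\|)/\sqrt{\bar\epsilon_i}$.
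\end{lemma}
\begin{proof}
The construction is given in the Appendix.
\end{proof}

\begin{corr}\label{cor:profile}
Let $\tau=0$ and $f_0=0$. For $i\ge1$, let $f_i:(0,\infty)\to[0,1]$ be measurable, have bounded support, and equal $1$ on $(0,h_i]$. For each $\eta>0$ there is a linear controller with period two such that, for all $i$,
$$J_i\le(1+\eta)\int_0^\infty s^2\big(f_i(s)-f_{i-1}(s)\big)^2ds+C_\eta .$$
\end{corr}

Here $sf_i(s)$ is the distance by which vehicle $i$ is meant to have fallen behind, $s$ steps after a unit step in the leader's speed.

\begin{proof}
Fix $\epsilon\in(0,\frac12]$ and a smooth probability density $\chi$ supported in $(1,1+\epsilon)$. With $\psi(\theta)=\theta^2\chi(\theta)$, define
$$\lambda_i(s)=s\!\int\! f_i(s/\theta)\chi(\theta)\,d\theta=\int_0^\infty\! f_i(x)\psi(s/x)\,dx .$$
For $i\ge1$, the first expression shows that $\lambda_i(s)=s$ on $(0,h_i]$ and that $\lambda_i$ has bounded support. The second gives
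\begin{equation}\label{curv}
|\lambda_i''(s)|\le\frac1s\int|\psi''|=\frac{C_\epsilon}{s}.
\end{equation}
Define the polynomials
$$\Lambda_i=\sum_{s\ge1}\lambda_i(s)z^{s-1},\qquad G_i=1-\Delta^2\Lambda_i .$$
Then $G_0=1$. Since $\sum_{s\ge1}sz^{s-1}=\Delta^{-2}$, the polynomial $G_i$ is divisible by $z^{h_i}$ for $i\ge1$. Up to sign, its coefficient of $z^s$, $s\ge1$, is the second difference of $\lambda_i$ at $s$, with $\lambda_i(0)=0$. Hence $\|G_i\|\le C_\epsilon$ by \eqref{curv}.

Take all $\epsilon_j=\epsilon$, so that $\Pi_i=\Phi^{h_i-1}$ for a single filter $\Phi$. We substitute $\Phi$ for the unit delay:
$$F_i=G_i\circ\Phi,\qquad\Gamma_i=(G_i/z^{h_i-1})\circ\Phi .$$
Littlewood's subordination theorem \cite[Ch.~1]{shapiro} states that $\|G\circ\Phi\|\le\|G\|$ if $\Phi$ maps the unit disc analytically into itself and $\Phi(0)=0$. Our $\Phi$ does so, and therefore $\gamma_i\le C_\epsilon$. Moreover, $1-\Phi=\Delta(1+\epsilon z+\epsilon z^2)$, so
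$$Y_i=(1+\epsilon z+\epsilon z^2)^2\,\big((\Lambda_i-\Lambda_{i-1})\circ\Phi\big),$$
and $\|Y_i\|\le(1+2\epsilon)^2\|\Lambda_i-\Lambda_{i-1}\|$.

By \eqref{curv}, the value of $\lambda_i-\lambda_{i-1}$ at an integer $s\ge1$ differs from its mean over $[s-\frac12,s+\frac12]$ by at most $C_\epsilon/s$. Together with Minkowski's inequality, this gives
\begin{align*}
\|\Lambda_i-\Lambda_{i-1}\|&\le\|\lambda_i-\lambda_{i-1}\|_{L^2}+C_\epsilon\\
&\le(1+\epsilon)^{3/2}\|s(f_i-f_{i-1})\|_{L^2}+C_\epsilon .
\end{align*}
Apply Lemma~\ref{lem:relay} with $\eta/2$ in place of $\eta$, and take $\epsilon$ small.
\end{proof}

\subsection{Optimal Cost Derivation}
\emph{Lower bound.} Take any controller with $J<\infty$, a time $t>h_{\max}$, and $1\le s\le h_{\max}$. By \eqref{ramp} and Lemma~\ref{lem:cone},
$$\sum_{i=1}^{n(s)}\E\{d_i(t)w_0(t-1-s)\}=s,$$
because these gaps add up to $p_0-p_{n(s)}$. By the Cauchy--Schwarz inequality, the squares of the summands add up to at least $s^2/n(s)$. The variables $w_0(t-1-s)$ are orthonormal, so Bessel's inequality gives $\sum_i\E d_i(t)^2\ge V$. The speed terms contribute a further $M$.

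\emph{Upper bound.} In Corollary~\ref{cor:profile}, take
$$f_i(s)=\min\{1,\ i/n(\lceil s\rceil)\},\qquad 0<s\le h_{\max},$$
and $f_i(s)=0$ for larger $s$. If $s\le h_i$, then $n(\lceil s\rceil)\le i$, so $f_i(s)=1$. Also $\sum_i(f_i-f_{i-1})^2=1/n(\lceil s\rceil)$ on $(0,h_{\max}]$. The integrals in the corollary therefore add up to at most $V$. This proves Theorem~\ref{thm:any}.

\subsection{Discussion}
For the nested pattern of \cite{source} and for centralized control, all depths equal one. Then $V=1$ and $J^*\asymp M$.

With radar alone, $n(s)=s$ and $J^*=(\frac12+o(1))M^2$. A link with unit delay from each follower to the next leaves all depths unchanged. These $M-1$ links therefore give no improvement to leading order.

With delay-free leader links to vehicles $\ell+1,2\ell+1,\dots$, where $\ell\le M$, we get $V=\ell(\ell+1)/2$. Equal spacing thus needs order $\sqrt M$ links to reach cost $O(M)$.

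\section{OPTIMAL NETWORKS: CONSTANT SPACING}\label{sec:const}
We now choose the links. Call a follower a \emph{head} if it is vehicle $1$ or a link ends at it. A \emph{segment} consists of a head and the vehicles behind it, up to but excluding the next head. If $a(i)$ is the head of the segment containing $i$, then
\begin{equation}\label{seg}
h_i\ge i-a(i)+1 .
\end{equation}
Equality holds when all links come from the leader without delay. We call such links \emph{leader links}.

\subsection{Main Result}
\begin{theorem}\label{thm:const}
Let $\tau=0$.
\renewcommand{\theenumi}{\roman{enumi}}
\begin{enumerate}
\item For all $M\ge1$ and $K\ge0$,
$$J_K^*\asymp M+\frac{M^2}{(K+1)^3}.$$
\item If $K\to\infty$ and $K^3/M\to0$, then
$$J_K^*=\Big(\frac{27}{4}+o(1)\Big)\frac{M^2}{K^3}.$$
This is achieved by leader links to the vehicles $\lceil x_k\rceil$, $k=1,\dots,K$, where, with $y=k/(K+1)$,
$$x_k=\begin{cases}\frac98My^2,&y\le\frac23,\\[1mm] \frac12M(3y-1),&y\ge\frac23.\end{cases}$$
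\item With leader links to the vehicles $2^3,3^3,4^3,\dots$, there is a linear controller with $J_i\le C$ for every $i$.
\end{enumerate}
\end{theorem}

\subsection{Optimal Network Derivation}
\emph{Lower bound.} Decreasing the depths cannot increase $V$, so we may assume equality in \eqref{seg}. Let $\ell_i$ be the length of the segment containing $i$, and $D=\max_i\ell_i=h_{\max}$. There are at most $K+1$ segments, so
$$K+1\ge\sum_{i=1}^M\frac1{\ell_i}=\frac MD+\sum_{s=2}^D\frac{\#\{i:\ell_i<s\}}{s(s-1)} .$$
Vehicle $n(s)$ is the $s$th vehicle of the first segment of length at least $s$. The $n(s)-s$ followers ahead of that segment all have $\ell_i<s$. Thus
$$\sum_{s=1}^D\frac{n(s)-s}{s^2}\le K+1-b,\qquad b=\frac MD,$$
and all terms of this sum are nonnegative.

Fix $\eta\in(0,1)$ and let $\mathcal S$ be the set of integers in $(\eta D,D]$. Then $\#\mathcal S\ge(1-\eta)D$ and $\sum_{s\in\mathcal S}1/s\le1+\log(1/\eta)$. With $K_\eta=K+2+\log(1/\eta)$, it follows that
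$$0<\sum_{s\in\mathcal S}\frac{n(s)}{s^2}\le K_\eta-b .$$
The Cauchy--Schwarz inequality now gives
\begin{equation}\label{Vlow}
V\ge\frac{(\#\mathcal S)^2}{K_\eta-b}\ge\frac{(1-\eta)^2M^2}{b^2(K_\eta-b)}\ge\frac{27}{4}\,\frac{(1-\eta)^2M^2}{K_\eta^3},
\end{equation}
since $b^2(K_\eta-b)$ is largest at $b=2K_\eta/3$.

\emph{Upper bound.} Now put $D=3M/(2(K+1))$ and
$$\rho(x)=D\min\{1,\sqrt{2x/M}\},\qquad\varphi(x)=\int_0^x\frac{dy}{\rho(y)} .$$
Direct integration gives $\varphi(x_k)=k$ for $0\le k\le K+1$, where $x_0=0$ and $x_{K+1}=M$. Let $x_k\le i\le x_{k+1}$. Since $\rho$ is nondecreasing,
$$h_i-1\le i-x_k\le\rho(i)(\varphi(i)-k)\le\rho(i).$$
Hence $h_{\max}\le D+1$ and $n(s)\ge M(s-1)^2/(2D^2)$.

Choose $s_\eta\ge2$ such that $s^2\le(1+\eta)(s-1)^2$ for $s\ge s_\eta$. At most $D$ terms of $V$ have $s\ge s_\eta$, and each is at most $2(1+\eta)D^2/M$. The other terms add up to at most $C_\eta$. Therefore
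\begin{equation}\label{Vup}
V\le(1+\eta)\,\frac{27}{4}\,\frac{M^2}{(K+1)^3}+C_\eta .
\end{equation}
Theorem~\ref{thm:any}, \eqref{Vlow} and \eqref{Vup} give (i) with $\eta=\frac12$, and (ii) because $\eta$ is arbitrary.

\emph{Links at the cubes.} If $k^3\le i<(k+1)^3$, then $h_i\le7k^2\le\rho_i:=7i^{2/3}$. Apply Corollary~\ref{cor:profile} with $f_i(s)=\min\{1,\rho_i^2/s^2\}$ on $(0,\rho_M]$ and $f_i=0$ elsewhere. The derivative of $s\min\{1,\rho^2/s^2\}$ with respect to $\rho$ is $2\rho/s$ for $s>\rho$ and zero for $s<\rho$. Its $L^2$ norm in $s$ is $2\sqrt\rho$. Hence
$$\|s(f_i-f_{i-1})\|_{L^2}\le\int_{\rho_{i-1}}^{\rho_i}2\sqrt\rho\,d\rho=\tfrac43\,7^{3/2},$$
which proves (iii).

\subsection{Discussion}
A vehicle far down the platoon may react late, provided that its neighbors react about equally late. The reaction time must grow gradually from the front, and so the links must be densest there. The placement in (ii) puts two thirds of the links in the front half, at positions proportional to squares, and spaces the rest equally.

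The gain over equal spacing is asymptotic. The leading terms $M^2/(2K^2)$ and $27M^2/(4K^3)$ cross only at $K=13.5$.

\section{OPTIMAL NETWORKS: TIME GAP}\label{sec:gap}
A sufficiently large time gap gives string stability without communication \cite{klinge}. We consider tight platoons, whose time gap is shorter than the reaction time. In this section constants may depend on $\tau$.

\subsection{Main Result}
\begin{theorem}\label{thm:gap}
Fix $\tau\in(0,1)$. For all $M\ge1$ and $K\ge0$,
$$J_K^*\asymp M+(1-\tau)^{2K}M^2 .$$
The upper bound is achieved with leader links and a linear controller with period two. In particular, $J_K^*=O(M)$ if and only if
$$K\ge\frac{\log M}{2\log\frac1{1-\tau}}-O(1).$$
\end{theorem}

\subsection{Optimal Network Derivation}
\emph{Lower bound.} Take any controller with $J<\infty$. We first show that
\begin{equation}\label{deficit}
h_n-\tau n\le C(nJ)^{1/3},\qquad n=1,\dots,M.
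\end{equation}
Let $L=\lfloor h_n-\tau n\rfloor$. By \eqref{floor} we may assume $L\ge1$.

Extend the positions to real times by linear interpolation, and put $\bar e_i(x)=p_{i-1}(x)-p_i(x+\tau)$. At integer times $\bar e_i=e_i$. On $[t,t+1]$ the function $\bar e_i$ is piecewise linear with one change of slope, of size $|u_i(t)+w_i(t)|$. On this interval, therefore,
\begin{equation}\label{interp}
|\bar e_i|\le|e_i(t)|+|e_i(t+1)|+|u_i(t)|+|w_i(t)| .
\end{equation}
The errors telescope:
\begin{equation}\label{tele}
p_0(t)-p_n(t+\tau n)=\sum_{i=1}^n\bar e_i\big(t+\tau(i-1)\big).
\end{equation}
By Lemma~\ref{lem:cone}, $p_n(t+\tau n)$ is uncorrelated with $w_0(t-1-s)$ for $s\le h_n-\lceil\tau n\rceil=L$. By \eqref{ramp} and Bessel's inequality, the left side of \eqref{tele} has mean square at least $L^3/3$ for $t>L$. On the right side use the Cauchy--Schwarz inequality and \eqref{interp}, and average over $t$. This yields
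$$L^3/3\le4n(2J+n)\le12nJ,$$
which proves \eqref{deficit}.

Let the segments end at $n_0<\dots<n_{K'}=M$, where $K'\le K$, and put $n_{-1}=0$. By \eqref{seg} and \eqref{deficit},
$$(1-\tau)n_k-n_{k-1}\le C(n_kJ)^{1/3}.$$
Set $X_k=(1-\tau)^kn_k$ and $X=\max_kX_k$. Then
$$X_k-X_{k-1}\le C(1-\tau)^{2k/3}(XJ)^{1/3}.$$
Summing the geometric series gives $X\le C(XJ)^{1/3}$. Hence $J\ge cX^2\ge c(1-\tau)^{2K}M^2$. Together with \eqref{floor}, this is the lower bound.

\emph{Upper bound.} Define
$$g(x)=x\Big(1-\tau+\frac\tau2\sqrt{x/M}\Big),\quad b_0=M,\quad b_{k+1}=g(b_k),$$
and place leader links at $\lceil b_1\rceil,\dots,\lceil b_K\rceil$. First, $b_k\le(1-\tau/2)^kM$. Inserting this in the recursion gives
$$b_K\le(1-\tau)^KM\prod_{k\ge0}\big(1+C(1-\tfrac\tau2)^{k/2}\big)\le C(1-\tau)^KM .$$
So it suffices to achieve $J\le C(M+q^2)$, where $q=\lceil b_K\rceil$.

Choose $\epsilon_j=\frac\tau4\sqrt{j/M}$ for $j\ge1$. The value of $\epsilon_0$ plays no role. In Lemma~\ref{lem:relay} we have $\Pi_i=z^{h_i-1}\prod_{j=a(i)}^{i-1}H_j$ and $\bar\epsilon_i=\epsilon_{a(i)}$. Put
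$$\alpha_i=\tau i-2\sum_{1\le j<i}\epsilon_j\ \ge\ i-g(i)\ \ge\ 0,$$
and let $\theta_i$ be the fractional part of $\alpha_i$. Define
\begin{align*}
P_i&=z^{\lfloor\alpha_i\rfloor}(1-\theta_i+\theta_iz)\prod_{1\le j<i}H_j,\\
R_i&=1-\big(1-z^{\min\{i,q\}}\big)^2,\qquad F_i=R_iP_i .
\end{align*}
Note that $F_0=1$.

If $i\le b_K$, then $h_i-1\le\min\{i,q\}$, and $z^{h_i-1}$ divides $R_i$. Otherwise $b_{k+1}<i\le b_k$ for some $k<K$. Then $a(i)\ge b_{k+1}\ge g(i)$, so $h_i-1\le\lfloor\alpha_i\rfloor$. In both cases $\Gamma_i=F_i/\Pi_i$ is a polynomial with $|\Gamma_i|\le3$. Thus $\gamma_i^2\le C\sqrt{M/a(i)}$. In the second case $a(i)\ge(1-\tau)i$, and so
$$\sum_i\gamma_i^2\le Cq\sqrt M+C\sum_{i=1}^M\sqrt{M/i}\le C(M+q^2).$$

It remains to bound
$$Y_i=R_{i-1}\frac{P_{i-1}-(1+\tau\Delta)P_i}{\Delta^2}+(1+\tau\Delta)P_i\frac{R_{i-1}-R_i}{\Delta^2}.$$
We have $P_i(1)=1$ and $P_i'(1)=\tau i$, so the first numerator has a double zero at $z=1$. Since $0<\alpha_i-\alpha_{i-1}<1$, that numerator is the product of $z^{\lfloor\alpha_{i-1}\rfloor}\prod_{1\le j<i-1}H_j$, which has modulus at most one and equals one at $z=1$, and a polynomial of degree at most five with bounded coefficients. The first term therefore has bounded norm.

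The second term vanishes for $i>q$. For $i\le q$,
$$\frac{R_{i-1}-R_i}{\Delta^2}=z^{i-1}\,\frac{(1-z^i)+(1-z^{i-1})}{1-z},$$
which has squared norm at most $4i$. Hence $\sum_i\|Y_i\|^2\le C(M+q^2)$, and Lemma~\ref{lem:relay} completes the proof.

\section{NOISY SENSORS}\label{sec:noise}
The controller of Lemma~\ref{lem:relay} integrates its messages twice and relies on exact measurements. We now show that the exponent $1/3$ does not depend on this feature.

Suppose that follower $i$ measures only $p_i$ and $p_{i-1}$, and that a leader link delivers only $p_0$. Each of these signals is corrupted by independent white noise of unit variance. The lower bounds above still apply, because exact measurements determine these positions and a randomized controller could add the noise itself. In this section constants may depend on $m$.

\subsection{Main Result}
\begin{theorem}\label{thm:noise}
Let $\tau=0$ and let $m\ge2$ be an integer. With the noisy measurements just described, $J\le CM$ can be achieved with at most $CM^{1/3+2/(3m)}$ leader links. The controllers are linear and time-invariant, have order $O(m)$, and internally stabilize the followers.
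\end{theorem}

\subsection{Controller Derivation}
\emph{Local loop.} Let $T_i$ be a stable filter divisible by $z^2$. Let $j=0$ if $i$ is a head, and $j=i-1$ otherwise. With hats denoting noisy measurements, apply
$$(1+2z)u_i=z^{-2}T_i\hat p_j-(3-2z)\hat p_i .$$
Since $(1+2z)\Delta^2+z^2(3-2z)=1$, this loop is deadbeat, and
$$p_i=T_ip_j+\xi_i .$$
Each $\xi_i$ is obtained from $w_i$ and the sensor noises of vehicle $i$ through filters of modulus at most $C+|T_i|$. The followers form a cascade of such loops, which is internally stable.

\emph{Filters.} Let $B=z^2/(1+\Delta)$. Then $|B|^{-2}=1+2|\Delta|^2$ and $|1-(1+3\Delta)B|\le C|\Delta|^2$. For $\ell,D\ge1$ define
\begin{align*}
S_\ell&=B\Big[1+3\Delta\Big(1-\Big(\frac{\ell\Delta}{1+\ell\Delta}\Big)^m\Big)\Big],\\
Q(D)&=\frac{1+(m+1)D\Delta}{(1+D\Delta)^{m+1}} .
\end{align*}
The filters $S_\ell$, $Q(D)$ and $1/Q(D)$ are stable.

On the unit circle $\mathrm{Re}\,\Delta\ge0$. So $x=\ell\Delta/(1+\ell\Delta)$ satisfies $|x|\le1$ and $|\Delta(1-x^m)|\le m|\Delta(1-x)|\le m/\ell$. Consequently,
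\begin{equation}\label{S}
\begin{aligned}
|S_\ell|^k&\le e^{3m}|B|^k\qquad(0\le k\le\ell),\\
|1-S_\ell|&\le C|\Delta|^2+3|\Delta|\min\{1,|\ell\Delta|^m\}.
\end{aligned}
\end{equation}
From $|Q(D)|\le C|1+D\Delta|^{-m}$ we get $\|Q(D)\|^2\le C/D$ and $\|\Delta^{m-1}Q(D)\|^2\le CD^{1-2m}$. With \eqref{S}, this gives
\begin{equation}\label{QS}
\Big\|\frac{Q(D)(1-S_\ell)}{\Delta^2}\Big\|^2\le\frac CD\quad\text{if }\ell\le2D^{1-1/m}.
\end{equation}
Differentiation in $D$ gives
\begin{equation}\label{logQ}
\begin{aligned}
\Big|\frac{\partial_DQ}{Q}\Big|&=\frac{m(m+1)D|\Delta|^2}{|1+D\Delta|\,|1+(m+1)D\Delta|}\\
&\le C\min\{D|\Delta|^2,\ |\Delta|,\ 1/D\}.
\end{aligned}
\end{equation}
Put $D_i=i^{2/3}$ and $Q_i=Q(D_i)$. For $i\ge2$ we have $D_i-D_{i-1}\le D_i^{-1/2}$, so \eqref{logQ} yields
\begin{equation}\label{QQ}
\Big\|\frac{Q_i-Q_{i-1}}{\Delta^2}\Big\|\le C,\qquad\Big|\frac{Q_i}{Q_{i-1}}-1\Big|\le C|\Delta| .
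\end{equation}

\emph{Network.} Give the segment with head $a$ the length $\ell=\lceil D_a^{1-1/m}\rceil\le a$, and truncate the last segment at $M$. Within a segment $D_i\le2D_a$. The number of links is therefore at most $C\sum_iD_i^{1/m-1}\le CM^{1/3+2/(3m)}$. Set
$$T_a=Q_aS_\ell,\qquad T_i=S_\ell Q_i/Q_{i-1}\quad(a<i<a+\ell).$$
Then $|T_i|\le C$, and $|1-T_i|\le C|\Delta|$ unless $i$ is a head. Moreover, $p_i=F_ip_0+\zeta_i$ with
$$F_i=Q_iS_\ell^{h_i},\qquad\zeta_i=\sum_{k=a}^iS_\ell^{\,i-k}\frac{Q_i}{Q_k}\,\xi_k .$$

\emph{Cost.} By \eqref{S} and \eqref{logQ}, the filter acting on $\xi_k$ has modulus at most $C|B|^{i-k}$. Also $|\Delta|^2\sum_{k\ge0}|B|^{2k}\le9/2$. Hence $\rms{\zeta_i}^2\le Ch_i$, and $\rms{U\zeta_i}\le C$ for every filter with $|U|\le C|\Delta|$.

If $i$ is not a head, then
\begin{align*}
d_i={}&S_\ell^{h_i-1}\big[Q_{i-1}-Q_i+Q_i(1-S_\ell)\big]p_0\\
&+(1-T_i)\zeta_{i-1}-\xi_i .
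\end{align*}
Since $\Delta^2p_0=z^2w_0$, \eqref{QS} and \eqref{QQ} give $\rms{d_i}\le C$.

If $a>1$ is a head and the preceding segment has length $\ell'$, then
\begin{align*}
d_a={}&\big[Q_{a-1}(S_{\ell'}^{\ell'}-1)+Q_{a-1}-Q_a+Q_a(1-S_\ell)\big]p_0\\
&+\zeta_{a-1}-\xi_a .
\end{align*}
Here $|S_{\ell'}^{\ell'}-1|\le C\ell'|1-S_{\ell'}|$, so
$$\rms{d_a}^2\le C(\ell'^2/D_{a-1}+\ell')\le C\ell'.$$
Finally, $\rms{d_1}\le C$, because $1-Q_1S_1$ has a double zero at $z=1$.

The segment lengths add up to $M$, so $\sum_i\rms{d_i}^2\le CM$. The speed differences are increments of the gaps and obey the same bound. The inputs satisfy $z^2(u_i+w_i)=z^2F_iw_0+\Delta^2\zeta_i$, so $\rms{u_i}\le C$. This proves Theorem~\ref{thm:noise}.

\section{CONCLUSIONS}
For double-integrator platoons behind a leader with permanent speed changes, the observation of \cite{source} that a few links go a long way has a sharp form. A constant factor from the centralized cost requires, and is achieved by, order $M^{1/3}$ links under constant spacing and order $\log M$ links under a time gap $\tau\in(0,1)$. Partial nestedness would take order $M$ links. Nonlinear control cannot improve these orders, nor the constant $27/4$.

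We have not identified the constant in the term of order $M$. With noisy sensors, it remains open whether the factor $M^{2/(3m)}$ in Theorem~\ref{thm:noise} can be removed. Actuator limits and hard safety constraints lie outside the quadratic criterion studied here.

\section{APPENDIX}
\emph{Proof of Lemma~\ref{lem:relay}}:

Each follower uses every second input to send a message, and the other inputs to track a reference. Call $t$ a \emph{signaling time} of vehicle $i$ if $t\equiv h_i-1\pmod2$. Let $\tilde w_i$ equal $w_i$ at these times and zero otherwise. Let $\mathbf 1_{\rm ev}$ denote multiplication by the indicator of the even times.

\emph{Step 1: messages.} We construct, along the tree, signals $m_i$ that are supported on the signaling times of $i$, with $m_i(t)$ known from $\mathbb I_i^t$. Start from
$$m_0=\tfrac12(1-z^2)^2\mathbf 1_{\rm ev}p_0=\tfrac12\mathbf 1_{\rm ev}(1+z)^2z^2w_0 .$$
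At its signaling times, follower $i$ applies
\begin{equation}\label{send}
u_i=H_im_i+\big((1-z^2)^3-1\big)\tilde w_i .
\end{equation}
This uses only past values of $w_i$, which the vehicle recovers from its own speeds and inputs.

If the tree edge $j\to i$ is a link with delay $\delta$, or is the edge $0\to1$ with $\delta=0$, set $m_i=\Phi_j^\delta m_j$. Vehicle $i$ can compute this because $z^\delta$ divides $\Phi_j^\delta$.

If the tree edge is a radar edge from $j=i-1$, set $m_i(t)=v_j(t)-v_j(t-1)$ at the signaling times of $i$. Then $t-1$ is a signaling time of $j$, and \eqref{model} and \eqref{send} give
$$m_i=\Phi_jm_j+z(1-z^2)^3\tilde w_j .$$
It follows that $m_i=\Pi_im_0+\Delta^2\nu_i$, where
$$\nu_i=z(1+z)^2(1-z^2)\sum_k\frac{\Pi_i}{\Pi_{k+1}}\,\tilde w_k$$
and the sum runs over the radar edges $k\to k+1$ on the tree path to $i$. On the unit circle,
$$1-|\Phi_k|^2=\epsilon_k(1-\epsilon_k)|1-z^2|^2\ge\tfrac12\bar\epsilon_i|1-z^2|^2 .$$
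The quantity $|\Pi_i/\Pi_k|^2$ is nondecreasing along the path and at most one. Therefore
\begin{align*}
|1-z^2|^2\sum_k\Big|\frac{\Pi_i}{\Pi_{k+1}}\Big|^2&\le\frac2{\bar\epsilon_i}\sum_k\Big(\Big|\frac{\Pi_i}{\Pi_{k+1}}\Big|^2-\Big|\frac{\Pi_i}{\Pi_k}\Big|^2\Big)\\
&\le\frac2{\bar\epsilon_i}.
\end{align*}
Thus $\nu_i$ has level $C/\sqrt{\bar\epsilon_i}$, however long the path is. The same holds for $m_i$ and for the right side of \eqref{send}.

\emph{Step 2: references.} Checking even and odd times separately gives
$$\Delta^{-2}m_0=\tfrac12(1+z)^2\mathbf 1_{\rm ev}p_0=zp_0+\tfrac12\mathbf 1_{\rm ev}z^2w_0 .$$
Since $(2-z)z=1-\Delta^2$, the signal $(2-z)\Delta^{-2}m_0$ differs from $p_0$ by a signal of level $C$. Hence $(2-z)\Delta^{-2}m_i$ differs from $\Pi_ip_0$ by a signal of level $C/\sqrt{\bar\epsilon_i}$.

Vehicle $i$ computes the reference $r_i=\Gamma_i(2-z)\Delta^{-2}m_i$. Using $\|F_i\|\le\|\Gamma_i\|$, we obtain
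\begin{equation}\label{ref}
\rms{r_i-F_ip_0}\le C\gamma_i,\qquad\rms{\Delta^2r_i}\le C\gamma_i .
\end{equation}

\emph{Step 3: tracking.} Vehicle $i$ knows $p_i$ by summing its speeds, so it knows $x=(p_i-r_i,\ v_i-\Delta r_i)^T$. By \eqref{model},
\begin{align*}
x(t+1)={}&\begin{bmatrix}1&1\\0&1\end{bmatrix}x(t)+\begin{bmatrix}0\\1\end{bmatrix}\big(u_i(t)+w_i(t)\big)\\
&-\begin{bmatrix}1\\1\end{bmatrix}(\Delta^2r_i)(t+1).
\end{align*}
At the times that are not signaling times, apply $u_i=-\frac12x_1-\frac32x_2$. The transition matrix over one such step followed by one signaling step is
$$\begin{bmatrix}1&1\\0&1\end{bmatrix}\begin{bmatrix}1&1\\-\frac12&-\frac12\end{bmatrix}=\frac12\begin{bmatrix}1&1\\-1&-1\end{bmatrix},$$
whose square is zero. So $x(t)$ is a combination, with bounded coefficients, of a bounded number of values of $w_i$, $\Delta^2r_i$ and the right side of \eqref{send}. With \eqref{ref}, this gives
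$$\rms{u_i}+\rms{p_i-F_ip_0}+\rms{v_i-\Delta F_ip_0}\le C\gamma_i .$$
The same bound holds for $i=0$, since $v_0=\Delta p_0+zw_0$.

\emph{Step 4: cost.} Put $\gamma=\gamma_{i-1}+\gamma_i$. Use $\Delta^2p_0=z^2w_0$ and $F_{i-1}-F_i=\Delta^2Y_i+\tau\Delta F_i$. Step 3 then gives
$$\rms{e_i}\le\|Y_i\|+C\gamma,\qquad\rms{v_{i-1}-v_i}\le\|\Delta Y_i\|+C\gamma .$$
By the Cauchy--Schwarz inequality on the unit circle,
$$\|\Delta Y_i\|^2\le\|Y_i\|\,\|\Delta^2Y_i\|\le C\gamma\|Y_i\| .$$
Hence
$$J_i\le\|Y_i\|^2+C\gamma\|Y_i\|+C\gamma^2\le(1+\eta)\|Y_i\|^2+C_\eta\gamma^2,$$
which proves the lemma.

\end{document}
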